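\documentclass{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}

\title{The `star paradox' disappears under the bootstrap for large numbers of taxa}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Keywords: phylogenetic trees, star trees, bootstrap, Bayesian statistics

\noindent Running head: The star paradox and the bootstrap

\begin{abstract}
When sequences evolve on an unresolved (`star') tree with three or four taxa, both posterior probabilities and bootstrap values can strongly support a false clade, however long the sequences are. A large star tree has exponentially many false clades, so one might expect matters to be worse. We prove that for the bootstrap the opposite is true. For a clock-like star tree and sufficiently long sequences, the probability that any clade has support above $\frac12+\epsilon$ tends to zero as the number of taxa grows. This holds for every reconstruction method that treats the taxa symmetrically, whether or not its model is correct, and it covers bootstrapped posterior probabilities. Neighbor joining attains both the value $\frac12$ and our rate of convergence, and the usual length of a bootstrap replicate is exactly critical. When the sequence length need not grow with the number of taxa, the sharp threshold for clades of three or more taxa is about $69.4\%$.
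\end{abstract}

\section{Introduction}

Data generated on a star tree contain no true clades, yet a Bayesian analysis sometimes supports one strongly (Suzuki, Glazko and Nei 2002; Lewis, Holder and Holsinger 2005; Yang and Rannala 2005). Kolaczkowski and Thornton (2006) suggested that this `star paradox' might go away with enough data. Steel and Matsen (2007) proved, for three taxa and a molecular clock, that it does not. Limiting distributions were then found by Yang (2007) and Susko (2008), and Falconnet (2010) enlarged the class of priors. Yang and Zhu (2018) showed that under a wrong substitution model the support can be still more extreme.

The practical question behind this work is whether some measure of support can be relied on to leave a polytomy unresolved. One approach is to change the prior, by giving mass to polytomies (Lewis, Holder and Holsinger 2005) or by letting it depend on the sequence length (Yang 2007). Another is to resample the sites, either with the bootstrap of Felsenstein (1985) or by averaging the posterior over bootstrap replicates (Waddell, Kishino and Ota 2002; Douady et al.\ 2003). The existing theory indicates that resampling is not a cure. Bootstrap support on a four-taxon star has a non-degenerate limit and can be arbitrarily high (Susko 2008; see also Huang et al.\ 2021). Huggins and Miller (2023) found non-degenerate limits for the averaged (`bagged') posterior as well, unless the replicates are a vanishing fraction of the data.

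These limit theorems keep the set of candidate trees fixed. Here we consider a radiation of $m$ taxa, with $m$ large, and ask whether \emph{any} of its roughly $2^m$ false clades is strongly supported. We show that for long sequences the largest bootstrap value is at most $\frac12+o(1)$ in probability, for every method that treats the taxa symmetrically. Thus a bootstrap consensus with any fixed cut-off above $50\%$ returns the true star tree with probability tending to one. For distance and quartet methods, sequences of length polynomial in $m$ suffice.

The result is sharp, and it places the ordinary bootstrap at a phase transition. Suppose the replicates are $\lambda$ times as long as the data. Then the largest support given by neighbor joining tends to $0$, $\frac12$ or $1$ according as $\lambda<1$, $\lambda=1$ or $\lambda>1$. We also find the sharp threshold for clades of three or more taxa when the sequences may be short compared with $m$.

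Our first step is the counting argument of stability selection (Meinshausen and B\"uhlmann 2010; Shah and Samworth 2013). For half-samples drawn without replacement, that theory bounds the expected number of clades with support at least $b>\frac12$ by a constant. For smaller subsamples and large enough $b$, the bound of Beinrucker, Dogan and Blanchard (2016) tends to zero. These arguments depend on disjoint subsamples being independent, so they do not cover the ordinary bootstrap. We use instead the Gaussian noise stability theorem of Borell (1985), together with a local limit theorem in growing dimension.

\section{Analysis of the star tree paradox for many taxa}

Let the taxa be $1,\dots,m$, with $m\ge3$. A \emph{clade} is a set $S$ of taxa with $2\le |S|\le m-1$. A \emph{tree} is a collection of clades, any two of which are nested or disjoint, so it has at most $m-2$ clades. An unrooted tree is put in this form by recording the smaller side of each interior edge (both sides, if they have equal size).

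The data are $n$ independent site patterns $X_1,\dots,X_n$ in $\{0,\dots,r-1\}^m$, each with distribution $q$. We call $q$ a \emph{star distribution} if it is unchanged by permuting the taxa. We call it \emph{$\eta$-regular} if $q\ge\eta q'$ for some probability distribution $q'$ under which every state of every taxon has conditional probability at least $\eta>0$, given the states of the other taxa.

A star tree with a common positive edge length, under any irreducible substitution process, has both properties with $\eta$ independent of $m$. To obtain $q'$, condition on the state at the root. The same is true with rate variation across sites, on conditioning also on the rate lying in a compact subinterval of $(0,\infty)$.

A \emph{method} assigns a tree, possibly at random, to each table of site pattern counts. It is \emph{neutral} if relabelling the taxa in the data relabels the distribution of its output in the same way. It has \emph{order} $\ell$ if it uses only the pattern counts of subsets of $\ell$ taxa. Distance methods have order $2$, quartet methods have order $4$, and every method has order $m$. Parsimony, maximum likelihood and neighbor joining are neutral when ties are broken at random. So is drawing a tree from the posterior, for any prior that is invariant under relabelling. We assume no relation between $q$ and any model used by the method.

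Fix $\lambda>0$. A \emph{replicate} consists of $k=\lceil\lambda n\rceil$ sites drawn with replacement from the data, so $\lambda=1$ is the ordinary bootstrap. The \emph{support} $B_S$ is the conditional probability, given the data, that the tree obtained from a replicate contains $S$. If the method draws from the posterior, then $B_S$ is the bagged posterior probability of $S$. Let $B_{\max}=\max_S B_S$. Write $\Phi$ for the standard normal distribution function and $\Psi=1-\Phi$. Our main result is as follows.

\begin{theorem}\label{main}
For each $r$ and $\eta$ there is a constant $C$ with the following property. Consider $n\ge m^{C\ell}$ sites from an $\eta$-regular star distribution on $m$ taxa, analysed by a neutral method of order $\ell$. Then, as $m\to\infty$, uniformly in $q$, $n$, $\ell$ and the method:
\begin{itemize}
\item[(a)] if $\lambda=1$ and $b=\Phi(z)$ with $z>0$ fixed, then
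$$\PP(B_{\max}\ge b)=O\left(\sqrt{\log m}\;e^{-2z\sqrt{\log m}}\right);$$
\item[(b)] if $\lambda<1$, then $\PP(B_{\max}\ge b)\to0$ for every $b>0$.
\end{itemize}
\end{theorem}

\noindent{\em Proof of Theorem~\ref{main}.}
Let $T$ be a random tree whose distribution is invariant under relabelling. Its clades of size $j$ are disjoint, so there are at most $m/j$ of them. Hence, for $|S|=j$,
\begin{equation}\label{count}
\PP(S\in T)\le\frac{m/j}{\binom mj}=\frac1{\binom{m-1}{j-1}}\le\frac1{m-1},
\qquad\mbox{and}\qquad \sum_S\PP(S\in T)\le m-2 .
\end{equation}

Next we replace the data by a normal vector. For a set $A$ of between $1$ and $\ell$ taxa, and an assignment $a$ of non-zero states to $A$, let $\phi_{A,a}(x)$ be the indicator that the pattern $x$ agrees with $a$ on $A$. These indicators form a vector $\phi(x)\in\{0,1\}^d$, where $d\le(rm)^\ell$. Let $\mu$ and $\Sigma$ be its mean and covariance under $q$, and let $Y^*$ be the sum of $\phi$ over a replicate. By inclusion-exclusion, $Y^*$ determines everything that a method of order $\ell$ uses.

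Let $Z,Z'$ be independent standard normal vectors in $\RR^d$, put $\sigma=\sqrt{n/k}$, and let
$$\tilde Y=\left[k\mu+\frac{k}{\sqrt n}\,\Sigma^{1/2}(Z+\sigma Z')\right],$$
where $[\,\cdot\,]$ rounds each coordinate to the nearest integer. Since the method may be an arbitrary function of $Y^*$, we need an approximation in total variation. This lemma and the next are proved in the Appendix.

\begin{lemma}\label{approx}
There is a constant $C=C(r,\eta)\ge12$ such that, if $q$ is $\eta$-regular and $n\ge m^{C\ell}$, the data can be coupled with $Z$ as follows. With probability $1-O(n^{-1/12})$, the distribution of $Y^*$ given the data is within total variation distance $O(n^{-1/12})$ of the distribution of $\tilde Y$ given $Z$. The implied constants depend only on $\lambda$.
\end{lemma}

\begin{lemma}\label{noise}
Let $f:\RR^d\to[0,1]$ be measurable and $B=\EE[f(Z+\sigma Z')|Z]$. Suppose that $\EE[B]=\Psi(a)$ with $a\ge0$, and put $s=a\sqrt{1+\sigma^2}$.
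\begin{itemize}
\item[(i)] If $\sigma=1$ and $z>\min\{\sqrt{2/\pi},1/s\}$, then $\PP(B\ge\Phi(z))\le e\,\Psi(s+z)$.
\item[(ii)] If $\sigma\ge1$, $0<b<1$, $K=\sigma\Psi^{-1}(b/2)$ and $s>K+2/b$, then $\PP(B\ge b)\le\Psi(s-K)$.
\end{itemize}
\end{lemma}

Apply the method to $\tilde Y$, returning the star tree if $\tilde Y$ does not arise from any $k$ sites. Let $\tilde B_S$ be the conditional probability, given $Z$, that the resulting tree contains $S$. By Lemma~\ref{approx}, with probability $1-O(n^{-1/12})$,
\begin{equation}\label{close}
\max_S|B_S-\tilde B_S|=O(n^{-1/12}).
\end{equation}
Note that $n^{-1/12}\le1/m$.

A relabelling of the taxa permutes the coordinates of $\phi$. This permutation fixes $\mu$ and commutes with $\Sigma^{1/2}$ and with rounding. Therefore (\ref{count}) applies to the tree obtained from $\tilde Y$. Ignoring clades that have probability zero, write $\EE[\tilde B_S]=\Psi(a_S)$. Then
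$$a_S\ge a_m:=\Psi^{-1}\left(\frac1{m-1}\right)\qquad\mbox{and}\qquad\sum_S\Psi(a_S)\le m-2 .$$

For (a) we have $\sigma=1$. The normal hazard rate is increasing, so the ratio $\Psi(\sqrt2a+z)/\Psi(a)$ is decreasing in $a\ge0$. Provided that $z>\min\{\sqrt{2/\pi},1/(\sqrt2a_m)\}$, which holds for large $m$, Lemma~\ref{noise}(i) gives
\begin{equation}\label{explicit}
\sum_S\PP(\tilde B_S\ge\Phi(z))\le e\sum_S\Psi(\sqrt2a_S+z)\le e(m-2)(m-1)\Psi(\sqrt2a_m+z).
\end{equation}
Since $\Psi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$, we have $a_m=\sqrt{2\log m}+o(1)$ and
$$\Psi(\sqrt2a_m+z)=O\left(a_m\Psi(a_m)^2e^{-\sqrt2a_mz}\right).$$
So the right side of (\ref{explicit}) is $O(\sqrt{\log m}\,e^{-2z\sqrt{\log m}})$. Passing from $\tilde B_S$ to $B_S$ by (\ref{close}) lowers $z$ by $O(1/m)$ and adds $O(1/m)$ to the probability. Neither change affects this order.

For (b) we have $\sigma^2\to1/\lambda>1$. Choose $\gamma$ with $2<\gamma<1+1/\lambda$. For large $m$, Lemma~\ref{noise}(ii) gives $\PP(\tilde B_S\ge b/2)\le\Psi(a_S)^\gamma$ for every $S$. The sum of these bounds is at most $(m-2)(m-1)^{1-\gamma}$, which tends to $0$. Together with (\ref{close}), this proves (b).
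\hfill$\Box$

\medskip
Theorem~\ref{main} is attained by a standard method under the simplest model. Consider the $2$--state symmetric process on a star tree with fixed edge length $t>0$. Code the states as $\pm1$, so that each leaf has correlation $\kappa=e^{-2t}$ with the root. Let $c_{ij}$ be the average of $x_ix_j$ over the sites analysed. We apply neighbor joining (Saitou and Nei 1987) to the corrected distances $-\frac12\log c_{ij}$, returning the star tree if one of them is undefined.

\begin{theorem}\label{nj}
For this model and method, let $m\to\infty$ with $n\ge m^{2C}$. Then $B_{\max}$ converges in probability to $0$ if $\lambda<1$, to $\frac12$ if $\lambda=1$, and to $1$ if $\lambda>1$. Moreover, for $\lambda=1$ and $z>0$,
$$\PP(B_{\max}\ge\Phi(z))=e^{-(2z+o(1))\sqrt{\log m}}.$$
\end{theorem}

\noindent{\em Proof of Theorem~\ref{nj}.}
The upper bounds are given by Theorem~\ref{main}. For the lower bounds, note that in a replicate each $c_{ij}$ is an affine function of three coordinates of $Y^*/k$. By Lemma~\ref{approx} we may compute it from $\tilde Y$ instead, at a cost of $O(1/m)$ in supports and probabilities. This gives
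$$c_{ij}=\kappa^2+n^{-1/2}(G_{ij}+\sigma G'_{ij})+O(1/n).$$
Here $G$ and $G'$ are linear in $Z$ and $Z'$ respectively, and each has the covariance of the array $(x_ix_j)_{i<j}$.

The state $x_i$ is the root state multiplied by $\kappa+\sqrt{1-\kappa^2}\,y_i$, where the $y_i$ are independent with mean $0$ and variance $1$. The variables $y_i$ and $y_iy_j$ are orthonormal. We can therefore realise $G$ as
$$G_{ij}=\kappa\sqrt{1-\kappa^2}\,(g_i+g_j)+(1-\kappa^2)g_{ij},$$
with independent standard normal $g_i$ and $g_{ij}$, and similarly for $G'$. Put
$$L=\log m,\qquad h_{ij}=g_{ij}+\sigma g'_{ij},\qquad\tau=\sqrt{2(1+\sigma^2)L},$$
and fix $\delta\in(0,1)$.

\smallskip
{\em Claim:} Condition on the largest $g_{ij}$ being $g_{12}=x$, where $2\sqrt L-\delta\le x\le3\sqrt L$. Then, outside an event of probability $o(1)$ uniformly in $x$, neighbor joining returns the clade $\{1,2\}$ whenever $h_{12}>\tau+3\delta$.
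\smallskip

The Claim is proved in the Appendix. By Markov's inequality, it shows that with conditional probability $1-o(1)$ the maximising pair has support at least
\begin{equation}\label{low}
\Phi\left(\frac{x-\tau-3\delta}{\sigma}\right)-o(1).
\end{equation}
The maximum of $\binom m2$ independent standard normal variables lies in $[2\sqrt L-\delta,3\sqrt L]$ with probability tending to $1$. If $\lambda>1$ then $2\sqrt L-\tau\to\infty$, so (\ref{low}) tends to $1$. If $\lambda=1$ then $\tau=2\sqrt L$, so (\ref{low}) is at least $\Phi(-4\delta)-o(1)$.

Finally, the maximum lies in $[2\sqrt L+z+4\delta,3\sqrt L]$ with probability $e^{-(2z+8\delta+o(1))\sqrt L}$. In that case, for $\lambda=1$ and large $m$, (\ref{low}) exceeds $\Phi(z+\delta/2)$. As $\delta$ is arbitrary, all the lower bounds follow.
\hfill$\Box$

\medskip
For methods of order $m$, such as likelihood and Bayesian methods, Theorem~\ref{main} requires extremely long sequences. Our last result allows any number of taxa relative to the number of sites, and it does not require regularity. Let $p_*=1-e^{-1}$, the limiting proportion of sites that appear in an ordinary replicate, and let
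$$b_*=3p_*^2-2p_*^3=0.6935\ldots$$

\begin{theorem}\label{short}
Let $\lambda=1$ and $b_*<b<1$. There are constants $n_0$ and $c>0$, depending only on $b$, such that
$$\PP(B_S\ge b\mbox{ for some clade with }|S|\ge3)=O(m^{-c}),$$
uniformly over all $n\ge n_0$, all star distributions on any finite number of states, and all neutral methods. This statement is false for every $b<b_*$. If clades of size two are included, it is false for every $b<1$.
\end{theorem}

\noindent{\em Proof of Theorem~\ref{short}.}
Write $\beta_S=\EE[B_S]$. The Appendix establishes the following bound, which holds for any $q$ and any method.

\begin{lemma}\label{power}
Let $\lambda=1$ and $b_*<b<1$. There are constants $\gamma>\frac32$, $n_0$ and $\beta_0>0$, depending only on $b$, such that $\PP(B_S\ge b)\le\beta_S^\gamma$ whenever $n\ge n_0$ and $\beta_S\le\beta_0$.
\end{lemma}

The tree obtained from a replicate satisfies (\ref{count}), so the lemma applies to every clade once $m$ is large. Treating the clades of size $m-1$ separately, we obtain
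$$\sum_{|S|\ge3}\beta_S^\gamma\le(m-2)\binom{m-1}{2}^{1-\gamma}+m(m-1)^{-\gamma}=O(m^{3-2\gamma}+m^{1-\gamma}).$$
This proves the first assertion.

For the other two, use the method whose clades are the classes of identical sequences. Call a site \emph{saturated} if its $m$ states are drawn independently and uniformly.

First let $r=\lceil\sqrt m\,\rceil$, and let each site be saturated with probability $3/n$ and constant otherwise. With probability bounded away from zero, exactly three sites are saturated. Given this, consider the triples of taxa that form a whole class on every two of these sites. Their expected number is
$$\binom m3r^{-6}(1-3r^{-2}+2r^{-3})^{m-3}\to e^{-3}/6.$$
Distinct such triples are disjoint, so their number has a bounded second moment. Hence one exists with probability bounded away from zero. It is returned whenever the replicate contains at least two of the three sites, and the probability of this tends to $b_*$ as $n\to\infty$.

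Next fix a large $n$, let all sites be saturated, and let $r=\lceil m^{1.8/n}\rceil$. By Chebyshev's inequality, the number of pairs of identical sequences is $(\frac12+o(1))m^{0.2}$ in probability as $m\to\infty$. Given such a pair, the probability that a third taxon matches it on at least $0.6n$ sites is at most $2^nm^{-0.08}$. So, with probability tending to $1$, some pair is returned by every replicate that contains at least $0.6n$ distinct sites. The probability of such a replicate tends to $1$ as $n\to\infty$.
\hfill$\Box$

\subsection{Concluding remarks}

Inequality (\ref{explicit}) gives explicit bounds for long sequences. On a regular star distribution with $100$ taxa, the probability that any clade reaches $95\%$ support is at most $0.011+o(1)$ as $n\to\infty$, for every neutral method. Close to the thresholds $\frac12$ and $b_*$, our bounds converge slowly. The value $b_*$ lies just below the $70\%$ cut-off that originates with Hillis and Bull (1993), although their simulations concerned a different question.

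Symmetry enters the proof of Theorem~\ref{main} only through (\ref{count}). Thus for any regular $q$, from any tree, and any method of order $\ell$, the bound in part (a) still holds for the clades with $\beta_S=O(1/m)$. For example, take a star tree with a fixed number of different edge lengths, each shared by a positive proportion of the taxa. Permuting the taxa within these classes shows that, for a neutral method, $\beta_S=O(1/m)$ unless $S$ is a union of classes. Only such unions, as produced by long branch attraction, can then be strongly supported.

Our theorems concern resampled measures of support, and make no claim about the ordinary posterior. We have also not determined the support that maximum likelihood or the bagged posterior gives to clades of size two when $n$ is polynomial in $m$. It would be interesting to know whether the bound $\frac12$ holds there too.

\section*{References}
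\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beinrucker A, Dogan \"U, Blanchard G. 2016. Extensions of stability selection using subsamples of observations and covariates. Stat. Comput. 26: 1059--1077.

Borell C. 1985. Geometric bounds on the Ornstein--Uhlenbeck velocity process. Z. Wahrsch. Verw. Gebiete 70: 1--13.

Douady CJ, Delsuc F, Boucher Y, Doolittle WF, Douzery EJP. 2003. Comparison of Bayesian and maximum likelihood bootstrap measures of phylogenetic reliability. Mol. Biol. Evol. 20: 248--254.

Falconnet M. 2010. Priors for the Bayesian star paradox. Math. Biosci. 228: 90--99.

Felsenstein J. 1985. Confidence limits on phylogenies: an approach using the bootstrap. Evolution 39: 783--791.

Fokkink R, Meester L, Pelekis C. 2023. Optimizing stakes in simultaneous bets. ALEA Lat. Am. J. Probab. Math. Stat. 20: 153--165.

Hillis DM, Bull JJ. 1993. An empirical test of bootstrapping as a method for assessing confidence in phylogenetic analysis. Syst. Biol. 42: 182--192.

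Huang J, Liu Y, Zhu T, Yang Z. 2021. The asymptotic behavior of bootstrap support values in molecular phylogenetics. Syst. Biol. 70: 774--785.

Huggins JH, Miller JW. 2023. Reproducible model selection using bagged posteriors. Bayesian Anal. 18: 79--104.

Kolaczkowski B, Thornton JW. 2006. Is there a star tree paradox? Mol. Biol. Evol. 23: 1819--1823.

Lewis PO, Holder MT, Holsinger KE. 2005. Polytomies and Bayesian phylogenetic inference. Syst. Biol. 54: 241--253.

Meinshausen N, B\"uhlmann P. 2010. Stability selection. J. R. Stat. Soc. B 72: 417--473.

Meshalkin LD. 1963. Generalization of Sperner's theorem on the number of subsets of a finite set. Theory Probab. Appl. 8: 203--204.

Moore EF, Shannon CE. 1956. Reliable circuits using less reliable relays. J. Franklin Inst. 262: 191--208.

Mossel E, Neeman J. 2015. Robust optimality of Gaussian noise stability. J. Eur. Math. Soc. 17: 433--482.

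Saitou N, Nei M. 1987. The neighbor-joining method: a new method for reconstructing phylogenetic trees. Mol. Biol. Evol. 4: 406--425.

Shah RD, Samworth RJ. 2013. Variable selection with error control: another look at stability selection. J. R. Stat. Soc. B 75: 55--80.

Steel M, Matsen FA. 2007. The Bayesian `star paradox' persists for long finite sequences. Mol. Biol. Evol. 24: 1075--1079.

Susko E. 2008. On the distributions of bootstrap support and posterior distributions for a star tree. Syst. Biol. 57: 602--612.

Suzuki Y, Glazko GV, Nei M. 2002. Overcredibility of molecular phylogenies obtained by Bayesian phylogenetics. Proc. Natl. Acad. Sci. USA 99: 16138--16143.

Waddell PJ, Kishino H, Ota R. 2002. Very fast algorithms for evaluating the stability of ML and Bayesian phylogenetic trees from sequence data. Genome Inform. 13: 82--92.

Yang Z. 2007. Fair-balance paradox, star-tree paradox, and Bayesian phylogenetics. Mol. Biol. Evol. 24: 1639--1655.

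Yang Z, Rannala B. 2005. Branch-length prior influences Bayesian posterior probability of phylogeny. Syst. Biol. 54: 455--470.

Yang Z, Zhu T. 2018. Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. Proc. Natl. Acad. Sci. USA 115: 1854--1859.

\endgroup

\section{Appendix: Proofs of the lemmas and the Claim}

For Lemma~\ref{approx} we need a local limit theorem with explicit dependence on the dimension, which we prove by the classical saddle point method. Call a random vector $\xi\in\{0,1\}^d$ \emph{$D$-spread} if $D\ge d$ and, for an independent copy $\xi'$ and all $\theta\in[-\pi,\pi]^d$,
\begin{equation}\label{spread}
1-|\EE e^{i\theta\cdot\xi}|^2=\EE[1-\cos(\theta\cdot(\xi-\xi'))]\ge|\theta|^2/D .
\end{equation}

\begin{lemma}\label{llt}
Let $\xi$ be $D$-spread, with mean $\mu$ and covariance $\Sigma$, and let $k\ge D^{100}$. Then the sum $V$ of $k$ independent copies of $\xi$ is within total variation distance $O(k^{-0.09})$ of a rounded $N(k\mu,k\Sigma)$ vector. The implied constant is absolute.
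\end{lemma}

\noindent{\em Proof.}
We may assume that $k$ is large. The eigenvalues of $\Sigma$ are at most $d$, and letting $\theta\to0$ in (\ref{spread}) shows that they are at least $1/D$. Let $y$ be an integer vector with $|y-k\mu|\le k^{0.55}$. Put $v=y/k-\mu$ and $h=\Sigma^{-1}v$, so that $|h|\le k^{-0.44}$. With $\zeta=h+i\theta$, Fourier inversion gives
$$\PP(V=y)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\left(e^{-\zeta\cdot v}\,\EE e^{\zeta\cdot(\xi-\mu)}\right)^kd\theta .$$

For $|\theta|\le k^{-0.44}$ we have $|\zeta\cdot(\xi-\mu)|\le2k^{-0.435}$, and so
$$\log\EE e^{\zeta\cdot(\xi-\mu)}=\tfrac12\zeta^T\Sigma\zeta+O(k^{-1.3}).$$
The integrand in this ball is therefore
$$e^{-kv^T\Sigma^{-1}v/2}\,e^{-k\theta^T\Sigma\theta/2}\,(1+O(k^{-0.3})).$$
By Markov's inequality, the ball carries all but a fraction $k^{-0.1}$ of the integral of $e^{-k\theta^T\Sigma\theta/2}$ over $\RR^d$.

Outside the ball, consider the distribution of $\xi$ reweighted in proportion to $e^{h\cdot\xi}$. It has density at least $\frac12$ with respect to the original, so it is $4D$-spread. The modulus of the integrand is thus at most its value at $\theta=0$ multiplied by
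$$e^{-k|\theta|^2/(8D)}\le e^{-k^{0.11}/8}.$$
This factor is negligible compared with $\det(2\pi k\Sigma)^{-1/2}\ge(2\pi kD)^{-D/2}$. Hence $\PP(V=y)=(1+O(k^{-0.1}))g(y)$, where $g$ is the $N(k\mu,k\Sigma)$ density.

On the unit cube centred at $y$, $\log g$ varies by $O(k^{-0.4})$. So $V$ and the rounded normal vector give $y$ the same probability up to a factor $1+O(k^{-0.1})$. By Markov's inequality, the rounded normal vector is within $k^{0.55}$ of $k\mu$ with probability $1-O(k^{-0.09})$, and the lemma follows.
\hfill$\Box$

\medskip
\noindent{\em Proof of Lemma~\ref{approx}}:
We first show that $\phi(X)$ is $D$-spread when $X$ has distribution $q$, with $D=m^{C_1\ell}$ and $C_1=C_1(r,\eta)$. Write $\|u\|$ for the distance from $u$ to $2\pi\mathbb Z$. Fix $\theta\in[-\pi,\pi]^d$, put $g(x)=\theta\cdot\phi(x)$, and let $\epsilon^2=\EE\|g(X)-g(X')\|^2$ for an independent copy $X'$. The left side of (\ref{spread}) is at least $2\epsilon^2/\pi^2$. Also, some constant $c$ satisfies $\EE_q\|g(X)-c\|\le\epsilon$, and hence $\EE_{q'}\|g(X)-c\|\le\epsilon/\eta$.

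Now let $X$ have distribution $q'$, and fix a coordinate $(A,a)$. For $J\subseteq A$, form $X^J$ by resetting $X$ to agree with $a$ on $J$ and to be $0$ on $A\setminus J$. The distribution of $X^J$ has density at most $\eta^{-\ell}$ with respect to $q'$. Moreover,
$$\sum_{J\subseteq A}(-1)^{|A\setminus J|}(g(X^J)-c)=\theta_{A,a}+\sum_{(A',a')}\theta_{A',a'}\,{\bf 1}[X=a'\mbox{ on }A'\setminus A],$$
where $(A',a')$ runs over the coordinates that properly extend $(A,a)$. Applying $\|\cdot\|$ and taking expectations gives
$$|\theta_{A,a}|\le\epsilon'+\sum_{(A',a')}|\theta_{A',a'}|,\qquad\mbox{where }\epsilon'=2^\ell\eta^{-\ell-1}\epsilon .$$
There are at most $(rm)^j$ extensions by $j$ further taxa. Downward induction on $|A|$ therefore yields $|\theta_{A,a}|\le(2rm)^{\ell-|A|}\epsilon'$. Thus $|\theta|\le\sqrt d\,(2rm)^\ell\epsilon'$, which proves (\ref{spread}) with $D$ of the stated form.

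Choose $C\ge12$ so that $n\ge(2D)^{200}$. We may assume that $n$ is large in terms of $\lambda$, so that $k\ge(2D)^{100}$.

Next we show that the empirical distribution of $\phi(X_1),\dots,\phi(X_n)$ is $2D$-spread with high probability. For $\theta\ne0$ let
$$F(\theta)=\frac1{n^2}\sum_{i,j}\frac{1-\cos(\theta\cdot(\phi(X_i)-\phi(X_j)))}{|\theta|^2}.$$
Its mean is at least $(1-1/n)/D$, and changing one site changes it by at most $d/n$. By the bounded differences inequality, it falls more than $1/(4D)$ below its mean with probability at most $e^{-n/(8D^4)}$.

The function $(1-\cos x)/x^2$ and its derivative are bounded. Hence $F$ is $O(d^2)$-Lipschitz as a function of $(|\theta|,\theta/|\theta|)$. A union bound over a net of $e^{O(D\log D)}$ such pairs shows that $F\ge1/(2D)$ throughout the cube, except with probability $O(1/n)$.

Let $Y=\sum_i\phi(X_i)$, and let $\hat\Sigma$ be the empirical covariance. We apply Lemma~\ref{llt} twice. First, the data can be coupled with $Z$ so that $Y=[n\mu+\sqrt n\,\Sigma^{1/2}Z]$ with probability $1-O(n^{-0.09})$. Second, when the empirical distribution is $2D$-spread, the conditional distribution of $Y^*$ is within $O(n^{-0.09})$ of a rounded $N(kY/n,k\hat\Sigma)$.

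It remains to compare this normal distribution with $N(k\mu+kn^{-1/2}\Sigma^{1/2}Z,k\Sigma)$. When the coupling succeeds, the means differ by $O(\sqrt d)$, while the eigenvalues of $k\Sigma$ are at least $k/D$. In the Frobenius norm, $\EE\|\hat\Sigma-\Sigma\|_F=O(d/\sqrt n)$. So, with probability $1-O(n^{-0.1})$,
$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le n^{-0.3}.$$
The Kullback--Leibler divergence between the two normal distributions is then $O(n^{-0.6})$, and Pinsker's inequality finishes the proof.
\hfill$\Box$

\medskip
\noindent{\em Proof of Lemma~\ref{noise}}:
We use the following theorem of Borell (1985); see Mossel and Neeman (2015) for the version with functions. Let $Z,V$ be jointly normal standard vectors with cross-covariance $\rho I$, where $0<\rho<1$. Among functions $f_1,f_2$ with values in $[0,1]$ and given means, $\EE[f_1(Z)f_2(V)]$ is maximised by the indicators of half-spaces $\{x_1>y\}$ and $\{x_1>a\}$.

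Let $N,N'$ be independent standard normal variables, and suppose that $\PP(B\ge b)\ge\Psi(y)$. Choose an event $E\subseteq\{B\ge b\}$, determined by $Z$, with probability $\Psi(y)$. Taking $V=(Z+\sigma Z')/\sqrt{1+\sigma^2}$ gives
$$b\,\Psi(y)\le\EE[B{\bf 1}_E]\le\PP(N>y,\ N+\sigma N'>s).$$
That is,
\begin{equation}\label{borell}
b\le\EE\left[\Phi\left(\frac{N-s}\sigma\right)\Big|\,N>y\right].
\end{equation}
We also use the standard bound $\EE[N-y|N>y]\le\min\{\sqrt{2/\pi},1/y\}$ for $y\ge0$.

For (i), let $b=\Phi(z)$. Since $\Phi$ is concave on $[0,\infty)$, for $y\ge s$ inequality (\ref{borell}) implies $\EE[N|N>y]\ge s+z$. This is impossible for $y=s$, by the assumption on $z$. So $\PP(B\ge b)$ is either $0$ or equal to $\Psi(y)$ for some $y>s$. In the latter case, concavity of $\log\Psi$ gives
$$\log\Psi(s+z)\ge\log\Psi(\EE[N|N>y])\ge\EE[\log\Psi(N)|N>y]=\log\Psi(y)-1 .$$
The last equality holds because $\Psi(N)/\Psi(y)$ is conditionally uniform on $(0,1)$.

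For (ii), if the conclusion failed we could take $y=s-K$ in (\ref{borell}). This would give $b\le\Phi(-K/\sigma)+1/y<b$, a contradiction.
\hfill$\Box$

\medskip
\noindent{\em Proof of the Claim}:
Under the conditioning, the remaining $g_{ij}$ are independent normal variables conditioned to be less than $x$. Since $m\Psi(x)\to0$, any $m$ of them have joint density at most $2$ relative to unconditioned variables, for large $m$.

Call a pair \emph{heavy} if $h_{ij}>\tau+\delta$. Each pair other than $\{1,2\}$ is heavy with probability at most $m^{-1}e^{-\delta\tau/(1+\sigma^2)}$. Normal tail bounds and Markov's inequality now show that the following hold with probability $1-o(1)$:
\begin{itemize}
\item[(i)] all the variables $g_i,g'_i,g_{ij},g'_{ij}$ are at most $3\sqrt L$ in absolute value, and $|\sum_{j\ne i}h_{ij}|\le m^{2/3}$ for each $i$;
\item[(ii)] at most $m/L$ pairs are heavy;
\item[(iii)] no heavy pair other than $\{1,2\}$ contains $1$ or $2$.
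\end{itemize}
Assume these, and that $h_{12}>\tau+3\delta$. By (i) and Taylor expansion, the distances have the form $u_i+u_j-\alpha\tilde h_{ij}$, where $\alpha>0$ and $\tilde h_{ij}=h_{ij}+o(1)$ uniformly.

The choices made by neighbor joining are unaffected, at any stage, by positive scaling or by adding terms of the form $u_i+u_j$. It can therefore be run as follows. With $N$ current clusters, it joins the pair $U,V$ that maximises $\tilde h(U,V)-\rho_U-\rho_V$, where
$$\rho_U=\frac1{N-2}\sum_{W\ne U}\tilde h(U,W).$$
It then sets $\tilde h(U\cup V,W)=\frac12(\tilde h(U,W)+\tilde h(V,W))$. Thus $\tilde h(U,V)=\sum_{i\in U,j\in V}\omega_i\omega_j\tilde h_{ij}$, for positive weights $\omega_i$ that sum to $1$ on each cluster.

Before each of the first $\lfloor m/L\rfloor+1$ joins, at most $2m/L$ taxa lie in clusters that are not singletons. So $(N-2)\rho_U$ differs from a weighted average of row sums of $\tilde h$ by $O(m/\sqrt L)$. By (i), $\rho_U=o(1)$ uniformly during these steps.

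Suppose that none of these steps joins $\{1\}$ to $\{2\}$. While both remain singletons, the chosen clusters satisfy $\tilde h(U,V)\ge h_{12}-o(1)$, so some $i\in U$ and $j\in V$ form a heavy pair. By (iii), neither $U$ nor $V$ is $\{1\}$ or $\{2\}$, so both remain singletons after the step. Different steps use different heavy pairs, because $i$ and $j$ stay in one cluster once joined. This gives more than $m/L$ heavy pairs, contrary to (ii).
\hfill$\Box$

\medskip
The constant $b_*$ in Lemma~\ref{power} comes from maximising a tail probability of a weighted Bernoulli sum. Problems of this kind are studied by Fokkink, Meester and Pelekis (2023), and we prove the case that we need.

\begin{lemma}\label{bern}
Let $0.63\le p<\frac23$ and $b'>3p^2-2p^3$, and let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $p$. There is a $\delta\in(0,1)$ such that, whenever $u_i\ge0$ and $\sum_iu_i\le1$,
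$$\PP\Big(p+\sum_iu_i(\xi_i-p)\ge\tfrac23-\delta\Big)\le b'.$$
\end{lemma}

\noindent{\em Proof.}
We may take $u_1\ge u_2\ge\cdots$, so that $u_i\le1/i$. These sequences form a compact subset of $\ell^2$, on which the sum is continuous in mean square. By the portmanteau theorem for closed sets, it suffices to bound the probability by $3p^2-2p^3$ when $\delta=0$. Put $u_0=1-\sum_{i\ge1}u_i$, and let $P(x)$ be the probability that $pu_0+\sum_{i\ge1}u_i\xi_i\ge\frac23$ when the $\xi_i$ have mean $x$.

Suppose first that $u_0=0$ and at most three weights are positive. If $u_1>\frac13$ then the event requires $\xi_1=1$, so $P(p)\le p\le3p^2-2p^3$. Otherwise the weights are $\frac13,\frac13,\frac13$, and $P(p)=3p^2-2p^3$.

In the remaining cases, give each index $i\ge1$ one of three colours, independently and uniformly. For each colour, add $pu_0$ to the total weight of the other two colours. Each of these three sums reaches $\frac23$ with probability $P(\frac23)$. Their total is $2-(2-3p)u_0$, so all three can do so only if $u_0=0$ and each colour has weight $\frac13$.

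If $u_0=0$, condition on the colours of all but four indices of positive weight. In the successful colourings of these four, each colour class has a prescribed weight. The classes of any one colour therefore form an antichain. By the theorem of Meshalkin (1963), a family of ordered partitions with this property has size at most the largest multinomial coefficient, which here is $12$. Hence $3P(\frac23)\le2+\frac{12}{81}$, that is, $P(\frac23)\le\frac{58}{81}$.

For an increasing event, the odds $P(x)/(1-P(x))$ divided by $x/(1-x)$ is non-decreasing in $x$ (Moore and Shannon 1956). This extends to our event, which is a decreasing limit of increasing events in finitely many variables. Consequently
$$\frac{P(p)}{1-P(p)}\le\frac{29}{23}\cdot\frac p{1-p}<\left(1+\frac{2p-1}{1+p-2p^2}\right)\frac p{1-p},$$
since the bracket exceeds $1.3$. The last expression is the odds of $3p^2-2p^3$.
\hfill$\Box$

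\medskip
\noindent{\em Proof of Lemma~\ref{power}}:
Choose $p\in(p_*,\frac23)$ and $b',b''$ with $3p^2-2p^3<b'<b''<b$. Take $\delta$ from Lemma~\ref{bern}, put $\nu=\frac23-\frac\delta2$, and choose $\gamma>\frac32$ with $\gamma\nu<1$.

Draw a Poisson number of site indices, with mean $-n\log(1-p)$, uniformly with replacement. Let $R$ be the set of indices drawn. The indicators $\xi_i={\bf 1}[i\in R]$ are independent with mean $p$. If there are at least $n$ draws, let $F$ be the probability that the method returns $S$ from the first $n$ of them, and otherwise let $F=0$. Then $\EE[F]\le\beta_S$. Since $-\log(1-p)>1$, we can choose $n_0$ so that $\EE[F|\mbox{data}]\ge(b''/b)B_S$ for $n\ge n_0$.

We may assume that $\beta_S>0$. Put $W=\gamma\log(1/\beta_S)$, and suppose that $\PP(B_S\ge b)>e^{-W}$. Let $Q$ be the distribution conditional on $B_S\ge b$, under which the draws remain independent of the data. Define
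$$w_i=\log\frac{Q(X_i|X_1,\dots,X_{i-1})}{q(X_i)},\qquad w(R)=\sum_{i\in R}w_i .$$
Then $\sum_iw_i=-\log\PP(B_S\ge b)\le W$, almost surely under $Q$.

For fixed draws, the measure $e^{-w(R)}Q$ on the data is at most
$$\prod_{i\in R}q(x_i)\prod_{i\notin R}Q(x_i|x_1,\dots,x_{i-1}),$$
where any undefined conditional distribution is taken to be $q$. This is a probability distribution under which the sites in $R$ are independent with distribution $q$. As $F$ depends only on those sites, $\EE_Q[Fe^{-w(R)}]\le\beta_S$. Therefore
\begin{equation}\label{change}
b''\le\EE_Q[F]\le\beta_S^{1-\gamma\nu}+Q(w(R)>\nu W).
\end{equation}

To bound the last term, let $K=\sqrt W$ and $v_i=w_i{\bf 1}[w_i\le K]$. Let $\chi(w)=e^{-w}-1+w\ge0$. Given the earlier sites, $e^{-w_i}$ has mean at most $1$ under $Q$, so $\sum_i\EE_Q[\chi(w_i)]\le W$. Now $w^2\le(2+K)\chi(w)$ for $w\le K$, and $\chi(w)\ge K-1$ for $w>K$. Hence
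$$\sum_i\EE_Q[v_i^2]\le(2+K)W,\qquad\sum_iQ(w_i>K)\le\frac W{K-1}.$$
Also $v_i\ge1-e^{-w_i}-{\bf 1}[w_i>K]$. So, given the earlier sites, the mean of $v_i$ is at least minus the probability that $w_i>K$. Splitting $\sum_iv_i$ into these conditional means and a martingale shows that its negative part $\Delta$ satisfies
$$\EE_Q[\Delta]\le\frac W{K-1}+\sqrt{(2+K)W}=O(W^{3/4}).$$

The remaining weights have total $H=\sum_i(w_i-v_i)\le W+\Delta$. Put $u_i=(w_i-v_i)/\max\{H,W\}$, so that $u_i\ge0$ and $\sum_iu_i\le1$. From $w(R)=p\sum_iw_i+\sum_iw_i(\xi_i-p)$ we obtain
$$\frac{w(R)}W\le p+\sum_iu_i(\xi_i-p)+\frac1W\Big(\Delta+\Big|\sum_iv_i(\xi_i-p)\Big|\Big).$$
The $\xi_i$ are independent of the data, so the last term has mean $O(W^{-1/4})$. Applying Lemma~\ref{bern} given the data, and then Markov's inequality, yields
$$Q(w(R)>\nu W)\le b'+O(W^{-1/4}/\delta).$$
Since $b'<b''$ and $\gamma\nu<1$, this contradicts (\ref{change}) when $\beta_S$ is small enough in terms of $b$.
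\hfill$\Box$

\end{document}
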